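\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\tilde{x}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\title{Blind spots in training of sigmoid networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rectifier network can be initialized so that it never learns, because a unit
that is switched off receives no gradient. Sigmoid units are never switched off,
and the error surface of a wide sigmoid network has no bad basins. One might
therefore expect such a network to recover from almost every initialization,
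given enough time. We show that no choice of depth and widths achieves this. For
every dataset in general position that is not linearly separable, and every fully
connected sigmoid network, there is an open set of initial weights from which
gradient descent on the cross-entropy loss never classifies the data correctly.
The set contains all sufficiently distant points of an open cone. The same holds
for XOR, for the flattened XOR and for every Boolean function that is not a
threshold function. On parity, the trained network becomes constant on all inputs
but one. The failure also occurs on linearly independent data, such as $n$
Gaussian points in any dimension between $2n$ and $(1-\varepsilon)n\log n$.
\end{abstract}

\section{Introduction}

Hidden layers allow a network to represent classifications that no hyperplane can
produce. Whether gradient descent finds them is a separate question.
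\citet{SCP} approached it by collecting examples of failure. Their examples for
sigmoid networks involve a few hidden units and carefully placed datapoints. For
rectifier networks they prove something much more general (their Theorem~2): on
essentially every dataset, and at any depth, one can put the data in a
\emph{blind spot}, where all units of a layer are inactive, and training then
returns the mean of the labels.

We ask how much of that theorem survives for sigmoids. The same paper gives a
reason to expect that little does. In its Table~1, gradient descent with three to
seven sigmoid units solves both XOR and a harder ``flattened XOR'' in $100\%$ of
the runs. The rectifier argument also breaks down. Saturating a sigmoid makes its
gradient small but not zero, so by itself it only guarantees a delay.

We prove that sigmoid networks nevertheless have permanent blind spots. Take any
dataset that is not linearly separable and satisfies a mild nondegeneracy
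condition, and a network of any depth and any widths. From an open set of
initializations, training fits a part of one class and drives every hidden unit
to zero on all the remaining points. Those points carry both labels, and the
prediction on them tends to the mean of their labels. All weights are trained.
The result holds for gradient flow, and for gradient descent with any learning
rate up to $4$ on the averaged loss, whatever the size of the network.

The proof has a geometric part and a dynamical part. In
Section~\ref{sec:examples} we show that a hyperplane which cuts off a
\emph{maximal} portion of one class hides the rest of that class behind the other
class. In Section~\ref{sec:init} we show that training never uncovers the hidden
points, even though the weights travel an infinite distance.

\section{Literature Review}

Many results say that the error surface of a sigmoid network is benign.
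\citet{GT} exclude bad local minima for one hidden layer and linearly separable
data. \citet{Hamey} shows that the XOR problem has no bad minimum enclosed by a
barrier. With as many hidden units as datapoints, shallow networks have no
spurious valleys \citep{VBB}, and deep networks whose last hidden layer is that
wide have no bad basins \citep{LDS}. Very wide networks with smooth activations
are trained successfully with high probability over the initialization
\citep{Du}.

In the other direction, \citet{Liang}, \citet{PS} and \citet{DLS} construct bad
local minima with finite weights in wide smooth networks. In these constructions
the inputs or the targets are chosen to create the minimum. For rectifier
networks, \citet{DHJ} prove that common optimizers fail to reach global minima.

The work closest to ours concerns minima at infinity. \citet{SB} found one for
the 2-3-1 XOR network. \citet{PS} extended their idea to deep sigmoid networks
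with the squared loss: almost every dataset has a generalized local minimum with
some infinite weights, which is suboptimal unless a constant predictor is optimal.
These results compare values of the loss. They do not show that gradient descent
is attracted to such a point, and for wide networks \citet{PS} also construct
non-increasing paths to the global minimum. \citet{JL} give conditions that
exclude bad minima at infinity, \citet{Kranz} study divergent gradient flows, and
\citet{Mart} describe channels to infinity formed by merging units. We know of no
earlier proof that training a sigmoid network fails with positive probability for
arbitrary architectures and generic non-separable data.

We borrow two ideas from the theory of implicit bias. \citet{JT}, building on
\citet{Soudry}, analyze logistic regression by splitting the data into a part
that is fitted at infinity and a part on which the predictions stay finite.
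\citet{LL} show that in homogeneous networks which already fit the data, a margin
formed from $\log(1/\text{loss})$ and the norm of the weights increases. We
control a similar ratio for a non-homogeneous network that does not fit the data,
with the loss replaced by its excess over a bad level. The scale $n\log n$ and the
leave-one-out argument in Proposition~\ref{prop:gauss} come from work on support
vector proliferation \citep{HMX,ASH}.

\section{Examples of datasets with a blind spot}
\label{sec:examples}

A dataset consists of $n$ distinct inputs $x\in\RR^d$ with labels
$y(x)\in\{0,1\}$, both labels being present. We write $\tx=(x,1)$. Two finite
sets are \emph{separable} if their convex hulls are disjoint, and a dataset is
linearly separable if its two classes are. All norms are Euclidean. We will use
the fact that if $\hat\theta$ is the point of least norm in a closed convex set
containing $\theta$, then
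\begin{equation}\label{eq:proj}
\|\theta-\hat\theta\|^2\le\|\theta\|^2-\|\hat\theta\|^2 .
\end{equation}

\subsection{Constructing the examples}

\begin{defin}
A \textbf{cut} is a partition of the inputs into nonempty sets $A,H,N$, where $N$
is one class and $A\cup H$ is the other, such that the polyhedron
\[
Q(A,N)=\{\theta\in\RR^{d+1}:\ \theta\cdot\tx\ge0\text{ on }A,\quad
\theta\cdot\tx\le-1\text{ on }N\}
\]
is nonempty and its point $\hat\theta$ of least norm satisfies
$\hat\theta\cdot\tx<-1$ on $H$. We call $B=H\cup N$ the \textbf{blind spot} of
the cut, and put
\[
p=|H|/|B|,\qquad \LL_*=-|H|\log p-|N|\log(1-p).
\]
\end{defin}

Theorem~\ref{thm:main} will show that every cut traps every sigmoid network at
the cross-entropy loss $\LL_*$. So we look for cuts.

\begin{defin}
A dataset is \textbf{nondegenerate} if no input lies on the boundary of the
convex hull of the opposite class. The boundary is taken inside the affine hull
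of all the inputs.
\end{defin}

This holds, whatever the labels, if any $d+1$ or fewer inputs are affinely
independent. It also holds if the inputs are in convex position, for example on a
sphere or in $\{0,1\}^d$.

\begin{prop}\label{prop:cut}
Every nondegenerate dataset that is not linearly separable has a cut.
\end{prop}

\begin{proof}
Pick a vertex of the convex hull of all the inputs. Let $P$ be its class and $N$
the other class. The vertex is separable from $N$, so there is a nonempty
$A\subset P$ that is maximal among the subsets of $P$ separable from $N$. Then
$Q(A,N)$ is nonempty, and so is $H=P\setminus A$. Let
$\varphi(x)=\hat\theta\cdot\tx$.

Fix $x\in H$. By maximality, $\lambda x+(1-\lambda)a=\nu$ for some
$a\in\operatorname{conv}A$, $\nu\in\operatorname{conv}N$ and $\lambda\in[0,1]$.
Here $\lambda\ne0$, because $A$ is separable from $N$. We have
\[
\lambda\varphi(x)=\varphi(\nu)-(1-\lambda)\varphi(a)\le-1,
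\]
which gives $\varphi(x)<-1$ if $\lambda<1$. If $\lambda=1$, then $x$ lies in
$\operatorname{conv}N$, and by nondegeneracy in its interior. Since $\varphi$ is
not constant on the affine hull of the inputs, $\varphi(x)<\max_N\varphi\le-1$.
\end{proof}

\subsection{XOR, the flattened XOR, parity and random labels}

The flattened XOR of \citet{SCP} has the classes $\{(1,0),(0.2,0.6)\}$ and
$\{(0,1),(0.6,0.2)\}$. Like the ordinary XOR, it is a convex quadrilateral with
alternating labels. Both datasets therefore have a cut, with $|A|=|H|=1$ and
$\LL_*=\log(27/4)$. The infimum of the loss is $0$ as soon as the first hidden
layer has two units.

Proposition~\ref{prop:cut} applies to every Boolean function that is not a
threshold function. Consider parity on $\{0,1\}^d$ with $d\ge2$. Given two points
of one class, exchanging a coordinate in which they differ produces two points of
the other class with the same midpoint. Hence $|A|=1$, and the blind spot
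contains $2^d-1$ of the $2^d$ inputs.

Random labels behave similarly. Let the inputs be in general position with
$d=o(n)$, and let the labels be independent fair coins. By the Sauer--Shelah
lemma, halfspaces cut off at most $(en/(d+1))^{d+1}=e^{o(n)}$ subsets of the
inputs. A given subset of size $j$ carries a single label with probability
$2^{1-j}$. So with probability tending to one the dataset is not linearly
separable and has a cut with $|A|=o(n)$. Then $\LL_*=(1-o(1))\,n\log2$, which is
asymptotically the loss of guessing.

\subsection{Linearly separable data}

Separable datasets can have cuts too. For $A=\{(0,0)\}$, $N=\{(1,0)\}$ and
$H=\{(2,1)\}$ we get $\hat\theta=(-1,0,0)$, which takes the value $-2$ on $H$.
Thus three affinely independent points suffice to trap every sigmoid network. For
Gaussian inputs we can locate the dimension at which cuts disappear.

\begin{prop}\label{prop:gauss}
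Let the inputs be independent $\mathcal N(0,I_d)$ vectors, $n/2$ in each class,
and fix $\varepsilon\in(0,1)$. With probability tending to one as $n\to\infty$,
the dataset has a cut if $2n\le d\le(1-\varepsilon)n\log n$, and has none if
$d\ge(1+\varepsilon)n\log n$.
\end{prop}

\begin{proof}
Passing to subsequences, we may assume that $d/n$ is bounded or tends to
infinity. The singular values of the data matrix lie within $\sqrt n+t$ of
$\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \citep{DS}. So with high
probability the extreme eigenvalues $\lambda_-,\lambda_+$ of the Gram matrix lie
in $[d/12,3d]$, and they equal $(1+o(1))d$ if $d/n\to\infty$.

Call the classes $P$ and $N$, and let $\theta_A=(w_A,b_A)$ be the point of least
norm in $Q(A,N)$. Interpolating the values $0$ on $P$ and $-1$ on $N$ with zero
bias gives $\|\theta_A\|^2\le n/(2\lambda_-)=O(1)$. If $d/n\to\infty$, then
$b_A=o(1)$, and averaging the constraints over $N$ gives
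$\|w_A\|^2\ge(1-o(1))n/(2\lambda_+)$. Hence $\|w_A\|^2=(1+o(1))n/(2d)$, uniformly
in $A$. If $d/n$ is bounded and $|A|\ge n/4$, subtracting the averages over $A$
and over $N$ shows that $\|w_A\|$ is bounded away from zero. Each of these
estimates on $\theta_A$ is an event that depends only on $A\cup N$.
Conditionally on $A\cup N$, the values $\theta_A\cdot\tx$ at the other inputs are
independent with law $\mathcal N(b_A,\|w_A\|^2)$.

Let $d\ge(1+\varepsilon)n\log n$. For a fixed $H\subset P$, the probability that
$\theta_{P\setminus H}$ obeys the estimates and is below $-1$ on $H$ is at most
$n^{-(1+\varepsilon/2)|H|}$. The sum over nonempty $H$ and both choices of $P$ is
at most $2\big((1+n^{-1-\varepsilon/2})^{n/2}-1\big)=o(1)$.

Now let $2n\le d\le(1-\varepsilon)n\log n$. Choose $\tau>0$ with
$(1+\tau)^2(1-\varepsilon)<1-3\varepsilon/4$. Fix $S\subset P$ of size
$\lceil n^{1-\varepsilon/2}\rceil$ and put $\theta_0=\theta_{P\setminus S}$.
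Given $\theta_0$ obeying the estimates, each $x\in S$ independently satisfies
$\theta_0\cdot\tx<-1-\tau$ with probability at least $n^{-1+3\varepsilon/4}$. So
with high probability some $x\in S$ does.

It remains to put the other points of $S$ back. By Markov's inequality,
$\sum_S(\theta_0\cdot\tx)^2\le n^{1-\varepsilon/3}$ with high probability. In
that case a correction of squared norm $O(n^{-\varepsilon/3})$ makes the values
of $\theta_0$ zero on $S$ and leaves them unchanged elsewhere. The corrected
vector lies in $Q(P,N)$. By \eqref{eq:proj}, for every $x\in S$,
\[
\|\theta_{P\setminus\{x\}}-\theta_0\|^2
\le\|\theta_{P\setminus\{x\}}\|^2-\|\theta_0\|^2=O(n^{-\varepsilon/6}).
\]
The vector $\theta_{P\setminus\{x\}}-\theta_0$ is independent of $x$. A Gaussian
tail bound and a union bound show that, with high probability, its product with
$\tx$ is below $\tau$ for all $x\in S$. The point found above then gives a cut
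with $H=\{x\}$.
\end{proof}

\section{Bad initialization}
\label{sec:init}

Let $\sigma(z)=1/(1+e^{-z})$. We consider a network with $k\ge1$ hidden layers of
arbitrary widths $h_1,\dots,h_k\ge1$:
\[
a^0(x)=x,\qquad z^l_u(x)=w^l_u\cdot a^{l-1}(x)+b^l_u,\qquad
a^l_u(x)=\sigma(z^l_u(x)),\qquad f(x)=v\cdot a^k(x)+c .
\]
Its prediction is $\MM(x)=\sigma(f(x))$. We write $\Theta$ for the vector of all
weights and biases, and use the cross-entropy loss
\[
\LL(\Theta)=\sum_x\ell(y(x),f(x)),\qquad \ell(y,\xi)=\log(1+e^\xi)-y\xi .
\]
\emph{Training} means either gradient flow, or gradient descent
$\Theta_{t+1}=\Theta_t-\eta_t\nabla\LL(\Theta_t)$ with $0<\eta_t\le4/n$ and
$\sum_t\eta_t=\infty$. We denote by $\nabla'\LL$ the gradient with respect to all
coordinates except $c$.

Fix a cut. Negating $(v,c)$ exchanges the labels and commutes with training, so
we assume that $y=0$ on $N$. Some $x_*\in N$ satisfies
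$\hat\theta\cdot\tx_*=-1$, since otherwise $\hat\theta$ could be shortened. The
function $G(\xi)=\sum_B\ell(y(x),\xi)$ attains its minimum $\LL_*$ at
$c_*=\sigma^{-1}(p)$. As $G''>0$, there is a constant $C$ with
\begin{equation}\label{eq:G}
\min\{G(\xi)-\LL_*,\,1\}\le C\,G'(\xi)^2\qquad\text{for all }\xi\in\RR.
\end{equation}

We will follow the excess loss $E=\LL-\LL_*$ near a certain ray. Making $E$ as
small as $e^{-\Lambda}$ there requires weights of norm about $R\Lambda$, for a
constant $R$, and deviating from the ray requires more. We show that training
spends only about $R$ units of path length per unit of $\Lambda$. It therefore
never acquires enough norm to deviate.

\subsection{The direction of escape to infinity}

We measure how deeply each layer is switched off on $N$ by
\[
q_1=\min_{u,\ x\in N}\big(-z^1_u(x)\big),\qquad q_l=\min_u(-b^l_u)\quad(l\ge2).
\]
These are concave functions of $\Theta$. Let $\mathcal Q$ be the closed convex
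set defined by
\[
z^1_u(x)\ge0\ \ (x\in A),\qquad \one\cdot w^l_u+b^l_u\ge0\ \ (l\ge2),\qquad
q_l\ge0,\qquad \sum_lq_l\ge1,\qquad \one\cdot v\ge1,
\]
where $\one$ is a vector of ones. Put $\hat\theta^1=\hat\theta$ and
$\hat\theta^l=(\one/h_{l-1},-1)$ for $l\ge2$. Let $\mu_l=h_l\|\hat\theta^l\|^2$
and $\alpha_l=\mu_l^{-1}/\sum_j\mu_j^{-1}$.

\begin{lem}\label{lem:min}
The point $\hat\Theta$ of least norm in $\mathcal Q$ is given by
$(w^l_u,b^l_u)=\alpha_l\hat\theta^l$, $v=\one/h_k$ and $c=0$.
\end{lem}

\begin{proof}
For $l\ge2$, the vector $\hat\theta^l$ is the point of least norm in
$\{(w,b):\one\cdot w+b\ge0,\ b\le-1\}$. By this and the definition of
$\hat\theta$, every point of $\mathcal Q$ has
$\|(w^l_u,b^l_u)\|\ge q_l\|\hat\theta^l\|$ for all $l$ and $u$. The
Cauchy--Schwarz inequality gives
$\|\Theta\|^2\ge\sum_l\mu_lq_l^2+1/h_k\ge(\sum_l\mu_l^{-1})^{-1}+1/h_k$. The
stated point belongs to $\mathcal Q$ and attains this bound.
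\end{proof}

Put $R=\|\hat\Theta\|$. By Lemma~\ref{lem:min} and the definition of a cut, we
can fix $\varepsilon\in(0,R)$ and $\kappa>0$ such that
$\|\Theta-s\hat\Theta\|\le\varepsilon s$ implies
\begin{gather}
v_u\ge\kappa s,\qquad c+\tfrac12\one\cdot v\ge\kappa s,\qquad
w^l_{uu'}\ge\kappa s\ \text{ and }\ b^l_u\le-\kappa s\quad(l\ge2),\label{eq:a}\\
z^1_u(x)\le-\kappa s\quad(x\in B),\qquad
z^1_u(x)\le z^1_u(x_*)-\kappa s\quad(x\in H).\label{eq:b}
\end{gather}
Define
\[
U(s)=\{\Theta:\ \|\Theta-s\hat\Theta\|\le\varepsilon s,\quad
z^l_u(x)\ge0\text{ for all }l,u\text{ and all }x\in A\}.
\]
From now on $s$ is large. The symbols $O$ and $o$ refer to $s\to\infty$, are
uniform on $U(s)$, and may depend on the dataset and the architecture. A quantity
is \emph{negligible} if it is $O(e^{-\gamma s})$ for some constant $\gamma>0$. On
the ball $\|\Theta-s\hat\Theta\|\le\varepsilon s$, the first two derivatives of
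$z^l_u(x)$ and $f(x)$ in $\Theta$ are bounded by a power of $s$. We write $D$ for
the derivative along $\hat\Theta$.

\subsection{The error surface near this direction}

Let $f_0$ be the output obtained when $a^1$ is replaced by the zero vector. For
$x\in B$ put $T(x)=f(x)-f_0$, and let $T_N=\sum_NT(x)$.

\begin{lem}[Outputs in the blind spot]\label{lem:B}
On $U(s)$ the following hold for $x\in B$.
\begin{itemize}
\item[i)] $f_0-c$ and $T(x)$ are negligible, together with their first two
derivatives in $\Theta$.
\item[ii)] $T(x)>0$, and $T(x)=o(T(x_*))$ if $x\in H$. Moreover,
$e^{-\sum_lq_l}\le T_N\le O(s^k)\,e^{-\sum_lq_l}$.
\item[iii)] $\|\nabla T(x)\|=O(T(x))$ and $DT(x)\le-(1-o(1))\,T(x)$.
\end{itemize}
\end{lem}

\begin{proof}
For $\lambda\in[0,1]$ replace $a^1(x)$ by $\lambda a^1(x)$, and let
$z^l_{u,\lambda}$, $l\ge2$, be the resulting preactivations. We have
$|\sigma''(z)|\le\sigma'(z)\le\sigma(z)\le e^z$. By \eqref{eq:a}, \eqref{eq:b}
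and induction over the layers, all hidden activations and all differences
$z^l_{u,\lambda}-b^l_u$ are negligible together with their first two derivatives,
uniformly in $\lambda$. This proves i).

For a path $\pi=(u_1,\dots,u_k)$ through the hidden layers let
$w_\pi=v_{u_k}\prod_{l\ge2}w^l_{u_lu_{l-1}}$, which lies between $(\kappa s)^k$
and $O(s^k)$. Differentiating the output in $\lambda$ gives
\[
T(x)=\int_0^1\sum_\pi w_\pi\,\sigma\big(z^1_{u_1}(x)\big)
\prod_{l\ge2}\sigma'\big(z^l_{u_l,\lambda}\big)\,d\lambda .
\]
Each summand is positive and equals $(1+o(1))\,w_\pi e^{\psi_\pi(x)}$, where
$\psi_\pi(x)=z^1_{u_1}(x)+\sum_{l\ge2}b^l_{u_l}$. The maximum of $\psi_\pi(x)$
over all paths and all $x\in N$ is $-\sum_lq_l$. Together with \eqref{eq:b} this
proves ii).

Since $(\log\sigma)'=1-\sigma$ and $(\log\sigma')'=1-2\sigma$, the logarithm of
each summand has gradient $\nabla\psi_\pi(x)+O(1/s)$. The function $\psi_\pi(x)$
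is linear in $\Theta$, and
$D\psi_\pi(x)=\alpha_1\hat\theta\cdot\tx-\alpha_2-\dots-\alpha_k\le-1$. This
proves iii).
\end{proof}

For $x\in A$ all hidden activations are at least $1/2$, so $f(x)\ge\kappa s$ by
\eqref{eq:a}. Hence both $\rho(x)=1-\MM(x)$ and $\ell(1,f(x))$ equal
$(1+o(1))e^{-f(x)}$ and are negligible. Put $\rho_A=\sum_A\rho(x)$ and
$\Delta=G(f_0)-\LL_*\ge0$. The derivatives of $\ell$ in $\xi$ satisfy
$|\ell'|\le1$ and $0\le\ell''\le1/4$, and at $x\in A$ both are at most $\rho(x)$
in absolute value. With Lemma~\ref{lem:B} we obtain, on $U(s)$,
\begin{gather}
E=\Delta+O(T_N+\rho_A),\qquad \partial_c\LL=G'(f_0)+O(T_N+\rho_A),
\label{eq:crude}\\
\nabla'\LL\text{ is negligible},\qquad
\nabla^2\LL\preceq\tfrac n4\,e_ce_c^{\top}+o(1)I,\label{eq:hess}
\end{gather}
where $e_c$ is the unit vector of the coordinate $c$. Suppose that the segment
from $\Theta$ to $\Theta^+=\Theta-\eta\nabla\LL$, with $0<\eta\le4/n$, lies in
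$U(s)$. Then Taylor's formula gives
\begin{equation}\label{eq:desc}
\begin{aligned}
E(\Theta)-E(\Theta^+)
&\ge\eta\Big((1-o(1))\|\nabla\LL\|^2-\tfrac12(\partial_c\LL)^2\Big)\\
&=(1-o(1))\,\eta\,\frac{\|\nabla\LL\|^2+\|\nabla'\LL\|^2}{2}.
\end{aligned}
\end{equation}

\begin{lem}[Gradient inequality]\label{lem:grad}
Let $\Theta\in U(s)$ and $E\le e^{-s}$. Then $c=O(1)$, the gradient $\nabla\LL$
is negligible, and
\begin{align}
E&=\Delta+(1+o(1))(p\,T_N+\rho_A)>0,\label{eq:E}\\
E&\le R\,\|\nabla'\LL\|+o(\|\nabla\LL\|).\label{eq:grad}
\end{align}
\end{lem}

\begin{proof}
By \eqref{eq:crude}, $\Delta$ is negligible, and therefore so is $f_0-c_*$. Thus
$c=O(1)$, and $\nabla\LL$ is negligible by \eqref{eq:crude} and \eqref{eq:hess}.
By the mean value theorem, $\ell(y(x),f(x))-\ell(y(x),f_0)$ equals $(p+o(1))T(x)$
on $N$ and is $O(T(x))=o(T_N)$ on $H$. This proves \eqref{eq:E}. In particular,
$T_N$ and $\rho_A$ are $O(E)$.

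Put $Z=\|\nabla\LL\|+E$, and split $\LL=\LL_A+\LL_B$ according to the inputs. The
residuals $r(x)=\MM(x)-y(x)$ satisfy $\sum_Br(x)=\partial_c\LL+\rho_A=O(Z)$, and
\[
\nabla\LL_B=\Big(\sum_Br(x)\Big)\nabla f_0+\sum_Br(x)\nabla T(x).
\]
Here $r(x)=p+o(1)$ on $N$. Also $Df_0$ is negligible, because $\hat\Theta$ has
$c=0$. Lemma~\ref{lem:B} now gives
\begin{equation}\label{eq:LB}
\|\nabla\LL_B\|=O(Z),\qquad -D\LL_B\ge p\,T_N-o(Z).
\end{equation}

For $x\in A$ let $\beta^l_u(x)=\partial f(x)/\partial b^l_u$, which is positive
by \eqref{eq:a}. Since $\nabla\LL_A=\nabla\LL-\nabla\LL_B$,
\begin{equation}\label{eq:beta}
\sum_A\rho(x)\beta^l_u(x)=-\partial\LL_A/\partial b^l_u=O(Z).
\end{equation}
Let $m_l(x)$ be the average of $1-a^l_u(x)$ over the units of layer $l$. By the
chain rule and Lemma~\ref{lem:min}, with the argument $x$ omitted,
\[
Df=1-m_k+\alpha_1(\hat\theta\cdot\tx)\sum_u\beta^1_u
-\sum_{l\ge2}\sum_u\alpha_l\,\beta^l_u\,m_{l-1}.
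\]
The term containing $\hat\theta\cdot\tx$ is nonnegative on $A$. For $z\ge0$ we
have $\sigma'(z)\ge\frac12(1-\sigma(z))$, so backpropagation and \eqref{eq:a}
give
\[
\beta^k_u\ge\tfrac12\kappa s\,(1-a^k_u),\qquad
\beta^{l-1}_{u'}\ge\tfrac12\kappa s\,\beta^l_u\,(1-a^{l-1}_{u'})\quad(l\ge2).
\]
Therefore $Df\ge1-O(1/s)\sum_{l,u}\beta^l_u$. Multiplying by $\rho(x)$, summing
over $A$ and using \eqref{eq:beta}, we get $-D\LL_A\ge\rho_A-o(Z)$.

Finally, $G'(f_0)=O(Z)$ by \eqref{eq:crude}, so $\Delta=O(Z^2)=o(Z)$ by
\eqref{eq:G}. Combining these bounds with \eqref{eq:E} and \eqref{eq:LB} yields
$E\le-D\LL+o(Z)\le R\|\nabla'\LL\|+o(Z)$. Moving the term $o(E)$ to the left
gives \eqref{eq:grad}.
\end{proof}

Whenever $E>0$ we write $\Lambda=\log(1/E)$.

\begin{lem}[Small norm forces the direction]\label{lem:bar}
There is $\delta\in(0,1)$ such that the following holds for all large $s$. If
$\Theta\in U(s)$, $E\le e^{-s}$ and $\|\Theta\|\le(1+\delta)R\Lambda$, then
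\begin{equation}\label{eq:inner}
\|\Theta-\Lambda\hat\Theta\|\le\tfrac12\varepsilon\Lambda,\qquad
z^l_u(x)\ge1\ \text{ for all }l,u\text{ and all }x\in A.
\end{equation}
\end{lem}

\begin{proof}
The constants $C_1,C_2$ below do not depend on $\delta$. We have $\Lambda\ge s$,
and Lemma~\ref{lem:grad} gives $T_N+\rho_A=O(E)$ and $c=O(1)$. By
Lemma~\ref{lem:B}~ii) and $\rho(x)=(1+o(1))e^{-f(x)}$, it follows that
\[
\sum_lq_l\ge\Lambda-C_1,\qquad
\one\cdot v\ge v\cdot a^k(x)\ge\Lambda-C_1\quad(x\in A).
\]
Also $q_l\ge0$, and $\one\cdot w^l_u+b^l_u\ge z^l_u(x)\ge0$ for $l\ge2$ and
$x\in A$. Hence $\Theta/(\Lambda-C_1)\in\mathcal Q$, and \eqref{eq:proj} gives
\[
\|\Theta-(\Lambda-C_1)\hat\Theta\|^2\le\|\Theta\|^2-(\Lambda-C_1)^2R^2
\le3\delta R^2\Lambda^2+2C_1R^2\Lambda .
\]
So $\|\Theta-\Lambda\hat\Theta\|\le2R\sqrt\delta\,\Lambda$ for large $s$. This
proves the first claim if $\delta$ is small, and then \eqref{eq:a} holds with
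$\Lambda$ in place of $s$.

At $\hat\Theta$ we have $\one\cdot v=1$, and $\one\cdot w^l_u+b^l_u=0$ for
$l\ge2$. At $\Theta$ we therefore have, for $x\in A$ and $l\ge2$,
\begin{align*}
\sum_uv_u\,(1-a^k_u(x))&=\one\cdot v-v\cdot a^k(x)
\le C_2\sqrt\delta\,\Lambda+C_1,\\
\sum_{u'}w^l_{uu'}\,(1-a^{l-1}_{u'}(x))&=\one\cdot w^l_u+b^l_u-z^l_u(x)
\le C_2\sqrt\delta\,\Lambda .
\end{align*}
All the weights on the left are at least $\kappa\Lambda$. Thus every hidden
activation on $A$ is at least $1-C_2\sqrt\delta/\kappa-o(1)$, which exceeds
$\sigma(1)$ if $\delta$ is small.
\end{proof}

\subsection{The trap}

Fix $\delta$ as in Lemma~\ref{lem:bar}. For a large constant $s_0$ let
\[
\Omega=\{\Theta:\ 0<E\le e^{-s_0},\quad \|\Theta\|\le(1+\delta)R\Lambda,\quad
\text{and \eqref{eq:inner} holds}\}.
\]
This set is closed, because $\Lambda\le\|\Theta\|/(R-\varepsilon/2)$ on it.

\begin{lem}\label{lem:trap}
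If $\Theta\in\Omega$ and $0<\eta\le4/n$, then $\Theta^+=\Theta-\eta\nabla\LL$
lies in $\Omega$, and $1/E(\Theta^+)\ge1/E(\Theta)+\eta/(4R^2)$.
\end{lem}

\begin{proof}
Take $s=\Lambda(\Theta)$, and mark quantities at $\Theta^+$ with a plus. The step
is negligible by Lemma~\ref{lem:grad}, and the preactivations have polynomially
bounded gradients. By \eqref{eq:inner}, the whole segment from $\Theta$ to
$\Theta^+$ therefore lies in $U(s)$. From \eqref{eq:grad} and the inequality
between the geometric and arithmetic means,
\[
E\,\|\nabla\LL\|\le(R+o(1))\,\frac{\|\nabla\LL\|^2+\|\nabla'\LL\|^2}{2}.
\]
Comparing with \eqref{eq:desc}, we get for large $s_0$
\begin{equation}\label{eq:step}
E-E^+\ge\frac{\eta\,E\,\|\nabla\LL\|}{(1+\delta)R}.
\end{equation}
In particular $E^+\le e^{-s}$, so $E^+>0$ by Lemma~\ref{lem:grad}. Since
$\Lambda^+-\Lambda\ge(E-E^+)/E$,
\[
\|\Theta^+\|\le\|\Theta\|+\eta\|\nabla\LL\|
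\le(1+\delta)R\Lambda+(1+\delta)R(\Lambda^+-\Lambda)=(1+\delta)R\Lambda^+ .
\]
Lemma~\ref{lem:bar} now shows that $\Theta^+\in\Omega$. Lastly,
$\|\nabla\LL\|\ge E/(2R)$ by \eqref{eq:grad}. So \eqref{eq:step} gives
$E-E^+\ge\eta E^2/(4R^2)$, which implies the bound on $1/E^+$.
\end{proof}

\begin{thm}\label{thm:main}
Let a dataset have a cut $A,H,N$, with $y=0$ on $N$. For every depth $k$ and all
widths $h_1,\dots,h_k$ there are a nonempty open cone $\mathcal C$ in the weight
space and a number $r_0$ such that training from any $\Theta_0\in\mathcal C$ with
$\|\Theta_0\|>r_0$ has the following properties.
\begin{itemize}
\item[i)] At all times $\MM(x)<\MM(x_*)$ for every $x\in H$, although $y(x)=1$
and $y(x_*)=0$. In particular, the dataset is never classified correctly.
\item[ii)] The loss tends to $\LL_*>0$. The prediction tends to $1$ on $A$. On
$B$, every hidden activation tends to $0$ and the prediction tends to the mean
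label $p$.
\end{itemize}
\end{thm}

\begin{proof}
We first treat gradient descent. Let $\Xi$ be obtained from $(1+\tau)\hat\Theta$
by adding $\tau/(2k)$ to every hidden bias. For small $\tau>0$ the point
$\Theta=\Xi$ satisfies
\begin{gather*}
\|\Theta-\hat\Theta\|<\varepsilon,\qquad \|\Theta\|<(1+\delta)R,\qquad
\sum_lq_l>1,\qquad \one\cdot v+c>1,\\
z^1_u(x)>0\quad(x\in A),\qquad \one\cdot w^l_u+b^l_u>0\quad(l\ge2).
\end{gather*}
Let $K_j$ be the closed cube with centre $\Xi$ and half-side $j\omega$, where
$\omega>0$ is so small that these strict inequalities hold on $K_3$. Let
$\mathcal C$ be the cone generated by the interior of $K_1$. It suffices to
consider $\Theta_0\in sK_1$ with $s$ large.

On $sK_3$, induction over the layers shows that all hidden preactivations on $A$
are at least a positive constant times $s$. Hence $sK_3\subset U(s)$, and
$f(x)=\one\cdot v+c-o(1)$ on $A$. Together with Lemma~\ref{lem:B}~ii) this gives
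$T_N+\rho_A=o(e^{-s})$ on $sK_3$.

Consider the initial phase during which $\Theta_t\in sK_2$ and $E>e^{-s}$. Each
step has bounded length, so its segment lies in $sK_3$. By \eqref{eq:crude} we
have $\Delta\ge E/2$. By \eqref{eq:G} and \eqref{eq:crude},
$(\partial_c\LL)^2$ is then at least a positive constant times $\min\{E,1\}$. So
\eqref{eq:desc} yields
\[
E(\Theta_{t+1})\le E(\Theta_t)-\gamma\eta_t\min\{E(\Theta_t),1\}
\]
for a constant $\gamma>0$. Since $E(\Theta_0)=O(s)$, the step sizes used in this
phase sum to $O(s)$. In particular, the phase is finite.

By \eqref{eq:hess}, the coordinates other than $c$ move by $o(1)$ in total during
the phase. The coordinate $c$ moves by at most $4$ per step. It moves in the
direction of $c_*$ whenever $|c-c_*|\ge1$, because $\partial_c\LL=G'(c)+o(1)$.
Since $\Xi$ has $c=0$, we get $|c|\le\omega s+O(1)$ throughout. So the phase
cannot end by leaving $sK_2$, and it ends at a point of $sK_2$ with
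$E\le e^{-s}$. At that point $E>0$ by Lemma~\ref{lem:grad}, and
$\|\Theta\|\le(1+\delta)Rs\le(1+\delta)R\Lambda$. By Lemma~\ref{lem:bar} the
point lies in $\Omega$.

By Lemma~\ref{lem:trap} the iterates remain in $\Omega$ and $E\to0$. Every
iterate thus belongs to $U(s')$ for some large $s'$, and i) follows from
Lemma~\ref{lem:B}~ii). In $\Omega$ we may take $s'=\Lambda\to\infty$. Then
$\rho_A\to0$ and $f_0\to c_*$ by \eqref{eq:E}, while $T(x)$ and the hidden
activations on $B$ are negligible. This proves ii).

Gradient flow exists for all times, since $\LL$ is smooth and nonnegative. On
bounded time intervals it is the limit of gradient descent as the step size tends
to zero. The bounds above are uniform in the step size, and $sK_2$ and $\Omega$
are closed. Hence the flow stays in $sK_2\cup\Omega$, and after a time $t_0=O(s)$
it lies in $\Omega$ with $1/E\ge(t-t_0)/(4R^2)$. The conclusions follow as before.
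\end{proof}

\begin{cor}\label{cor:main}
Take any nondegenerate dataset that is not linearly separable, and any fully
connected sigmoid network. If the initial weights have an everywhere positive
density, then with positive probability training never classifies the dataset
correctly. For $\mathcal N(0,\varsigma^2I)$ initialization this probability stays
bounded away from zero as $\varsigma\to\infty$.
\end{cor}

\begin{proof}
Combine Proposition~\ref{prop:cut} with Theorem~\ref{thm:main}. The Gaussian
measure of $\mathcal C$ does not depend on $\varsigma$, and that of the ball of
radius $r_0$ tends to zero.
\end{proof}

\begin{rem}
The failure is not caused by a lack of capacity or by a barrier in the error
surface. With one hidden layer of at least $n$ units, the infimum of the loss is
$0$ and there are no spurious valleys \citep{VBB}. Gradient descent does not take
the paths that lead there.
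\end{rem}

\section{Discussion}

The bad initializations of \citet{SCP} are a consequence of the flat half of the
rectifier. We have shown that blind spots persist, for almost every non-separable
dataset, with an activation that has no flat part. Among nondegenerate datasets,
a guarantee that a sigmoid network learns from almost every initialization is
therefore possible only for those that a perceptron can already classify, and not
even for all of those. In particular, under Gaussian initialization the success
probability on XOR and on the flattened XOR is below one at every width.

Our result has limits. The failure probability that it provides depends on the
architecture and may be very small at the usual scales of initialization. This is
consistent with the experiments of \citet{SCP} and with guarantees that hold with
high probability for wide networks. The proof covers the logistic sigmoid and
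full-batch training without regularization. It says nothing about SGD or Adam, or
about degenerate datasets that have no cut. Finally, we have not shown that a cut
is necessary for failure. If it is, at least for generic data, then
Proposition~\ref{prop:gauss} identifies $n\log n$ as the dimension above which
sigmoid networks learn Gaussian data from almost every initialization.

\end{document}
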